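# Critical Missing Rates for Gaussian Copula Imputation with Rescaled Covariance Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian copula models are widely used to impute missing data. The Bayesian bootstrap-based Gaussian copula (BBGC) sampler, like the copula EM algorithm, fits the correlation matrix by updating a covariance matrix and rescaling it to unit diagonal at every iteration. We ask whether this iteration recovers the true correlation matrix when the model is correct and the data are missing completely at random.

It need not, because rescaling can make the truth an unstable fixed point. For independently missing entries, we determine the critical missing rate in every dimension: it is $1$ for two variables, $0.9651\ldots$ for three, and $0$ for four or more. We also characterize the families of missingness patterns under which the truth is always stable. Finally, we prove inconsistency in explicit examples. With three equicorrelated variables and one missing entry per row, both algorithms, started at the identity, return $1-\sqrt2$ in the large-sample limit whenever the true correlation is below that value.

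## 1 Introduction

Incomplete records are routine in surveys, clinical studies and process monitoring. A Gaussian copula is a convenient imputation model for such data, since the marginal distributions are unrestricted and the dependence is described by one correlation matrix. The unit diagonal of that matrix is a computational obstacle, as it destroys both the closed-form M-step and inverse-Wishart conjugacy.

Several ways around this obstacle are in use. Hoff (2007) runs a Gibbs sampler on a covariance matrix and rescales only the output. Liu and Daniels (2006) use a rescaled draw as a Metropolis–Hastings proposal. A simpler approach feeds the rescaled matrix directly into the next iteration. Guo et al. (2015) did this in an EM algorithm for ordinal data, and Zhao and Udell (2020) and Kertel and Pauly (2022) adopted it for missing data. Kim et al. (2025) use it in the BBGC sampler, whose margins are drawn by the Bayesian bootstrap (Rubin 1981) and which is intended for high missing rates.

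The available guarantees do not cover this feedback. Zhao and Udell (2020) describe rescaling as an approximation and appeal to the theory of exact EM. Zhao et al. (2022) prove convergence of an online recursion without the rescaling step. The convergence theorem of Kim et al. (2025) concerns the margins. In a related setting, Jiao and van Dyk (2015) showed that an error in multinomial probit samplers can change their stationary distributions. To our knowledge, the consistency of the rescaled iteration with missing data has not been examined.

In this paper, we show that it can fail, and we determine the missing rates and the pattern families for which the truth can be unstable. The failure belongs to the algorithm: the posterior that BBGC is designed to sample is consistent throughout our setting.

Section 2 specifies the model and the sampler. Section 3 gives the stability results, Section 4 gives the inconsistency results, and Section 5 discusses their scope. Proofs are in the Appendix.

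## 2 Preliminaries

### 2.1 Notation

Let $[p]=\{1,\ldots,p\}$, and let $\mathbb S_0$ be the space of symmetric $p\times p$ matrices with zero diagonal. Correlation matrices are positive definite unless stated otherwise. We write $E_p(\rho)=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$. If $D_A$ is the diagonal part of $A$, then $\operatorname{cor}(A)=D_A^{-1/2}AD_A^{-1/2}$.

For $O\subseteq[p]$ and $Z\sim N(0,R)$, define the $p\times p$ matrix $B_O(R)$ by
$$B_O(R)z=\mathbb E[Z\mid Z_O=z_O]=R_{\cdot O}R_{OO}^{-1}z_O .$$
It is an orthogonal projection for the inner product $z^TR^{-1}z'$.

### 2.2 Gaussian Copula Model

Let $Z_1,\ldots,Z_n$ be independent $N(0,R_0)$ vectors, and let $X_{ij}=F_j^{-1}(\Phi(Z_{ij}))$ with each $F_j$ continuous. Row $i$ is observed on a set $O_i$. The sets $O_i$ are independent of each other and of the values, with $\mathbb P(O_i=O)=w_O$.

We call $w$ the *design* and $\mathcal H=\{O:|O|\ge2,\ w_O>0\}$ its *pattern family*. We always assume that every pair of variables lies in some member of $\mathcal H$. *Independent missingness at rate* $m\in(0,1)$ means $w_O=q^{|O|}m^{p-|O|}$, where $q=1-m$. The quantities $p$, $w$ and $R_0$ are fixed as $n\to\infty$.

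### 2.3 Gibbs Sampling Procedure

For each variable, BBGC draws a distribution function $F_j^{BB}$ with $\mathrm{Dir}(1,\ldots,1)$ weights on the $n_j$ observed values. It fixes the observed latent entries at $z_{ij}=\Phi^{-1}\{\frac{n_j}{n_j+1}F_j^{BB}(X_{ij})\}$ and then alternates two steps.

- **Step A.** Update the missing latent entries under $N(0,R^{(t)})$.
- **Step B.** Draw $R^*\sim\text{Inv-Wishart}(\nu_0+n,\Psi_0+\sum_iz_iz_i^T)$ and set $R^{(t+1)}=\operatorname{cor}(R^*)$.

The *single-site* sampler, as written by Kim et al. (2025), performs Step A by one sweep of univariate conditional draws in a fixed order. The *blocked* sampler draws the missing part of each row jointly. The two coincide when no row has more than one missing entry.

The *rescaled EM algorithm* of Zhao and Udell (2020) uses equal weights in place of Dirichlet weights. It applies $\operatorname{cor}$ to the conditional expectation of $\sum_iz_iz_i^T$.

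We write $\mathbb P^*$ for probability given the data and the bootstrap draw. Bounds on $\mathbb P^*$ are asserted on events whose probability tends to one.

## 3 Stability of the Rescaled Iteration

### 3.1 Large-Sample Dynamics

Define
$$M(R)=R+\sum_Ow_OB_O(R)(R_0-R)B_O(R)^T,\qquad T(R)=\operatorname{cor}M(R).$$
Let $\hat w_O$ be the fraction of rows with pattern $O$, and let $\hat S_O$ be the average of $z_{i,O}z_{i,O}^T$ over those rows.

**Lemma 3.1.** *If $w_O>0$, then $\hat S_O\to(R_0)_{OO}$ in probability. For every $\varepsilon>0$ and every compact set of correlation matrices, there is $c>0$ such that the blocked sampler satisfies*
$$\mathbb P^*\big(\|R^{(t+1)}-T(R)\|>\varepsilon\mid R^{(t)}=R\big)\le e^{-cn}$$
*for all $R$ in that set. The rescaled EM map and its derivative converge in probability to $T$ and its derivative, uniformly on compact sets.*

Given the margins, the intended posterior is proportional to
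$$\pi(R)\exp\Big[-n\sum_O\hat w_O\,\mathrm{KL}\{N(0,\hat S_O)\,\|\,N(0,R_{OO})\}\Big],$$
where the prior $\pi$ has full support. The sum is small near $R_0$ and bounded away from zero outside any neighborhood of $R_0$. This posterior is therefore consistent.

The algorithms follow $T$ instead. We have $T(R_0)=R_0$, and the derivative of $T$ there is $I-L$, where for $\delta\in\mathbb S_0$,
$$L=\sum_Ow_OL_O,\qquad L_O\delta=P(B_O\delta B_O^T),\qquad P(A)=A-\tfrac12(D_AR_0+R_0D_A).\tag{1}$$
Here $B_O=B_O(R_0)$. We call $R_0$ *stable* if the spectral radius of $I-L$ is below one, and *unstable* if it is above one. In particular, $\det L<0$ implies instability.

**Theorem 3.2.**

*(a) Suppose that $R_0$ is stable and that the blocked sampler starts in a sufficiently small fixed neighborhood of $R_0$. If $t_n\to\infty$ and $\log t_n=o(n)$, then $R^{(t_n)}\to R_0$ in probability.*

*(b) Suppose that $R_0$ is unstable and the sampler is blocked, or that $\det L<0$ and the sampler is single-site. There is $\eta>0$ such that, whenever $N_n/\log n\to\infty$,*
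$$\mathbb P^*\Big(\max_{t\le N_n}\|R^{(t)}-R_0\|\le\eta\Big)\to0 .$$
*This holds uniformly over starting matrices. For the single-site sampler, the initial imputations are assumed to be at most $n$ in absolute value.*

### 3.2 Critical Missing Rates

Let $\zeta=0.539188\ldots$ be the root of $\zeta^3-4\zeta+2$ in $(0,1)$, and put
$$m_*=\frac1{\zeta(3-2\zeta)}=0.9651\ldots.$$

**Theorem 3.3.** *Assume independent missingness at rate $m\in(0,1)$.*

*(a) If $p=2$, every $R_0$ is stable.*

*(b) If $p=3$ and $m<m_*$, every $R_0$ is stable. If $p=3$ and $m>m_*$, then $\det L<0$ on a nonempty open set of matrices $R_0$.*

*(c) If $p\ge4$, then for every $m$ we have $\det L<0$ on a nonempty open set of matrices $R_0$.*

By Theorem 3.2(b), the negative statements apply to both samplers. With four variables, they apply even when almost all rows are complete.

### 3.3 Missingness Patterns

We call a pattern family *nearly monotone* if it satisfies two conditions:

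1. Every pattern is contained in every pattern of larger size.
2. For each size $k$ that occurs, the patterns of size $k$ have at least $k-1$ elements common to all of them, or else $k=2$ and they are exactly two disjoint pairs.

Monotone dropout is one example. Another consists of complete rows together with rows that record a fixed core of variables and one additional variable.

**Theorem 3.4.** *If $\mathcal H$ is nearly monotone, every $R_0$ is stable under every design with pattern family $\mathcal H$. Otherwise, some design with pattern family $\mathcal H$ has a nonempty open set of unstable matrices $R_0$.*

## 4 Inconsistency

Theorem 3.2(b) shows that the chain leaves an unstable truth, but it does not prevent frequent returns. We say that a sampler *avoids* $R_0$ if there are $\eta,c>0$ such that, from every initial state,
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb P^*\big(\|R^{(t)}-R_0\|\le\eta\big)\le e^{-cn}.$$

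**Theorem 4.1.**

*(a) Let $p=3$, let each row lose one uniformly chosen entry, and let $R_0=E_3(\rho_0)$ with $-\frac12<\rho_0<1-\sqrt2$. Then the BBGC sampler avoids $R_0$. If $R^{(0)}=I$, $t_n\to\infty$ and $\log t_n=o(n)$, then*
$$R^{(t_n)}\to E_3(1-\sqrt2)\quad\text{in probability}.$$
*The rescaled EM estimator started at $I$ has the same limit.*

*(b) Assume independent missingness at rate $m$. Suppose either that $p=3$ and $m>m_*$, or that $m\in(0,1)$ is arbitrary and $p$ is sufficiently large. Then the blocked sampler avoids $R_0=E_p(\rho_0)$ for all $\rho_0$ in a nonempty open interval.*

Part (a) does not require severe collinearity, since the failure begins at condition number $4+3\sqrt2\approx8.24$. In the limit, a missing latent value is predicted by $-1/\sqrt2$ times the sum of the other two, with predictive variance $\sqrt2-1$. The mean squared error of this prediction is $2+(1+2\sqrt2)\rho_0$, whereas the optimal error is $(1-\rho_0)(1+2\rho_0)/(1+\rho_0)$. Table 1 evaluates these expressions.

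| $\rho_0$ | Optimal error | BBGC error | BBGC predictive variance |
|---|---|---|---|
| $-0.45$ | 0.264 | 0.277 | 0.414 |
| $-0.49$ | 0.058 | 0.124 | 0.414 |
| $-0.499$ | 0.006 | 0.090 | 0.414 |

*Table 1: Large-sample values on the latent scale under Theorem 4.1(a). The ratio of the two errors is unbounded as $\rho_0\downarrow-1/2$.*

## 5 Conclusion

Rescaling inside the iteration can make Gaussian copula imputation inconsistent under a correct model. The instability is removed by using $R^*$ itself in Step A and rescaling only the output, as Hoff (2007) does. The derivative at the truth is then $I-\mathcal K$, where $\mathcal KA=\sum_Ow_OB_OAB_O^T$. This operator is an average of orthogonal projections for the inner product $\operatorname{tr}(R_0^{-1}AR_0^{-1}A')$, and their kernels intersect trivially. Hence $I-\mathcal K$ has spectrum in $[0,1)$, as in classical EM theory (Dempster et al. 1977).

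Our results concern continuous variables and fixed $p$. The positive results are local, and they are not claimed for single-site sweeps over several missing entries. The examples for Theorem 3.3(c) are nearly collinear. How small their condition number can be at a given missing rate remains open.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Fix $j$ and put $a=n_j/(n_j+1)$. Partial sums of flat Dirichlet weights are uniform order statistics. The observed $z_{ij}$ are therefore, as a set, $\Phi^{-1}(a)$ together with the values $\Phi^{-1}(aV_k)$ for $n_j-1$ independent uniform variables $V_k$.

We have $\Phi^{-1}(a)^2/n_j\to0$, and dominated convergence gives $\mathbb E\{\Phi^{-1}(aV_1)-\Phi^{-1}(V_1)\}^2\to0$. Thus the empirical law of the observed $z_{ij}$ tends to $N(0,1)$ in quadratic Wasserstein distance, in probability. The same holds with equal weights, by a Riemann sum, and it holds for the observed $Z_{ij}$.

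Since the two samples have the same ordering, $n_j^{-1}\sum_i(z_{ij}-Z_{ij})^2\to0$. The Cauchy–Schwarz inequality and the law of large numbers give $\hat S_O\to(R_0)_{OO}$.

Step A sends a row $z$ with pattern $O$ to $G_Oz+\xi$, where $\xi\sim N(0,R-G_ORG_O^T)$. Here $G_O=B_O(R)$ for the blocked sampler and $G_O=\prod_{j\notin O}B_{[p]\setminus\{j\}}(R)$ for the single-site sampler. Step B has the form
$$R^{(t+1)}=\operatorname{cor}(\bar\Sigma^{1/2}Y^{-1}\bar\Sigma^{1/2}),\qquad\bar\Sigma=\frac1n\Big(\Psi_0+\sum_iz_iz_i^T\Big),\tag{2}$$
where $Y$ is an independent average of $\nu_0+n$ standard Gaussian outer products, that is, a normalized Wishart matrix.

Let $\Sigma_O$ be the second-moment matrix of the completed rows with pattern $O$. One iteration equals the smooth map
$$\Sigma_O'=R+G_O(\Sigma_O-R)G_O^T,\qquad R'=\operatorname{cor}\Big(\sum_O\hat w_O\Sigma_O'\Big)\tag{3}$$
plus an error $\epsilon$. Gaussian and chi-squared tail bounds give, uniformly on compact sets,
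$$\mathbb E^*|\epsilon|\le Cn^{-1/2},\qquad\mathbb P^*(|\epsilon|>\varepsilon)\le e^{-c(\varepsilon)n}.\tag{4}$$
In the blocked case, (3) depends on $\Sigma_O$ only through $\hat S_O$, and it is the rescaled EM map. Substituting the limits of $\hat w_O$ and $\hat S_O$ gives $T$. ∎

### 6.2 Proof of Theorem 3.2

**(a)** In a suitable norm, $T$ is a $\kappa$-contraction near $R_0$, with $\kappa<1$. For any small $\varepsilon$, Lemma 3.1 gives $\|R^{(t+1)}-R_0\|\le\kappa\|R^{(t)}-R_0\|+\varepsilon$ for all $t<t_n$, except with probability $t_ne^{-cn}$. This proves (a).

**(b)** Escape from unstable points under noise is familiar from stochastic approximation (Pemantle 1990). We give a direct argument.

*Linearization.* For the blocked sampler, take the state $x=R$ and put $J=I-L$. For the single-site sampler, let $x$ also include the entries of each $\Sigma_O$ outside its fixed $O\times O$ block. The limiting derivative of (3) at $R=\Sigma_O=R_0$ is then
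$$J(\delta,\sigma)=(\mathcal C\sigma',\sigma'),\qquad\sigma'=\mathcal A\sigma+\mathcal B\delta,$$
where
$$(\mathcal A\sigma)_O=G_O\sigma_OG_O^T,\qquad(\mathcal B\delta)_O=\delta-G_O\delta G_O^T,\qquad\mathcal C\sigma=P\sum_Ow_O\sigma_O .$$

Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges (Halperin 1962), so $G_O^k\to B_O$. Since $B_O\sigma_OB_O^T=0$, the spectral radius of $\mathcal A$ is below one. Telescoping gives $\{(I-\mathcal A)^{-1}\mathcal B\delta\}_O=\delta-B_O\delta B_O^T$. Hence
$$\det(I-J)=\det(I-\mathcal A-\mathcal B\mathcal C)=\det(I-\mathcal A)\det L<0 .$$
For both samplers, $J$ therefore has spectral radius above one.

*An expanding function.* Split the spectrum of $J$ at a gap outside the unit circle. This gives a decomposition $d=d_u+d_s$, constants $1<b<a$, and norms with $|Jd_u|\ge a|d_u|$ and $|Jd_s|\le b|d_s|$.

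Some direction $e$ that changes only $R$ has $e_u\ne0$. For the blocked sampler this is immediate. For the single-site sampler, its failure would make an unstable left eigenvector of $J$ a left eigenvector of $\mathcal A$, which is impossible.

Put $V(d)=|d_u|-|d_s|$, scaling the second norm so that $V(e)>0$, and use the norm $|d_u|+|d_s|$. On a small fixed ball $\mathcal U$ about the true state, the derivative of the map $\mathcal T_n$ in (3) is within $(a-b)/2$ of $J$. Thus
$$V(\mathcal T_nx-\mathcal T_nx')\ge\lambda V(x-x')\quad\text{for }x,x'\in\mathcal U,\qquad\lambda=\frac{a+b}2>1 .$$

*Escape.* Run two independent copies from the same state in $\mathcal U$. While both remain in $\mathcal U$,
$$V(x_t-x_t')\ge\lambda^{t-1}\Big\{V(x_1-x_1')-\sum_{s=2}^t\lambda^{1-s}(|\epsilon_s|+|\epsilon_s'|)\Big\}.$$
By (4), the sum stopped at the first exit is at most $C_1n^{-1/2}$ with conditional probability at least $1/2$, given the first iteration.

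In that first iteration, the Step A fluctuations are $O_{\mathbb P^*}(n^{-1/2})$. By (2), the Step B fluctuation multiplied by $\sqrt n$ is asymptotically a nondegenerate Gaussian on $\mathbb S_0$, uniformly for $\bar\Sigma$ in compact sets. The difference of the two scaled fluctuations therefore lies near any fixed multiple of $e$ with probability bounded below. Hence $V(x_1-x_1')\ge2C_1n^{-1/2}$ with probability at least some $c_1>0$.

With probability at least $c_1/2$, one copy must then exit within $C_2\log n$ steps. A single copy stays that long with probability at most $(1-c_1/2)^{1/2}$. By the Markov property, the probability of staying for $N_n/2$ steps tends to zero. This completes the blocked case.

For the single-site sampler, we may assume $N_n\le n$. Let $\sigma_t$ collect the free entries of $\Sigma_O^{(t)}-R_0$. For small $\eta$, while $\|R^{(t)}-R_0\|\le\eta$, equation (3) gives
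$$|\sigma_{t+1}|\le\kappa|\sigma_t|+C\eta+\eta(1+|\sigma_t|)$$
in a norm adapted to $\mathcal A$, with $\kappa<1$ and $C$ independent of $\eta$. The last term bounds the Step A noise, except with probability $e^{-cn}$ per step. Since $|\sigma_0|=O(n^2)$, we obtain $|\sigma_t|\le C'\eta$ after $O(\log n)$ steps. For small $\eta$, the event in (b) therefore forces $x_t\in\mathcal U$ for $N_n/2\le t\le N_n$, up to negligible probability. ∎

### 6.3 Two Formulas for $L$

By (1), $L_O\delta$ depends only on $\delta_{OO}$ and agrees with $\delta$ on $O\times O$. In particular, $L_O=0$ if $|O|\le1$. From here on, $Z_i$ denotes a coordinate of $Z\sim N(0,R_0)$, and $R_0=(\rho_{ij})$.

**Patterns with a common core.** Let $C\ne\emptyset$ and $\delta_{CC}=0$. For $i,j\notin C$, put
$$a_i=(R_0)_{CC}^{-1/2}(R_0)_{Ci},\qquad y_i=(R_0)_{CC}^{-1/2}\delta_{Ci},\qquad\Gamma_{ij}=\rho_{ij}-a_i^Ta_j .$$
The conditional covariance $\Gamma$ is positive definite. The regression of $Z_i$ on $Z_j$ and the whitened $Z_C$ has coefficients $\gamma=\Gamma_{ij}/\Gamma_{jj}$ and $a_i-\gamma a_j$. So the $y_i$ coordinate of $L_{C\cup\{j\}}\delta$ is
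$$\gamma y_j-\gamma a_i(a_i-\gamma a_j)^Ty_j=\frac{(I-a_ia_i^T)H_{ij}\,y_j}{\Gamma_{jj}},\qquad H_{ij}=\Gamma_{ij}I+\frac{\Gamma_{ij}^2}{\Gamma_{ii}\Gamma_{jj}}a_ia_j^T.\tag{5}$$
The block matrix $H$ is positive definite by the Schur product theorem.

**Exchangeable designs.** Suppose that $w_O$ depends only on $|O|$, and let $K$ be the random pattern size. Take $R_0=E_p(\rho)$, $s=1+(p-1)\rho$ and $\delta=\mathbf 1\mathbf 1^T-I$. For $|O|=k\ge2$, all regression coefficients equal $\beta=\rho/\{1+(k-1)\rho\}$. The matrix $A=B_O\delta B_O^T$ satisfies
$$\mathbf 1^TA\mathbf 1=\frac{k(k-1)s^2}{\{1+(k-1)\rho\}^2},\qquad\operatorname{tr}A=(p-k)k(k-1)\beta^2 .$$
By symmetry, $\delta$ is an eigenvector of $L$. Since $\mathbf 1^TP(A)\mathbf 1=\mathbf 1^TA\mathbf 1-s\operatorname{tr}A$, its eigenvalue is
$$\lambda(\rho)=\frac s{p(p-1)}\,\mathbb E\,\frac{K(K-1)\{s-(p-K)\rho^2\}}{\{1+(K-1)\rho\}^2}.\tag{6}$$
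For $p=3$ and $K\equiv2$, which we call the *triangle design*, this is
$$\lambda(\rho)=\frac{(1+2\rho)(1+2\rho-\rho^2)}{3(1+\rho)^2}.\tag{7}$$
It is negative exactly when $-\frac12<\rho<1-\sqrt2$.

### 6.4 Proof of Theorem 3.3

**(a)** Here $L=q^2\in(0,1)$.

**(b)** For $\{i,j,k\}=[3]$, write $x_k=\rho_{ij}$, and put $h=\det R_0/\prod_l(1-x_l^2)$. Use the coordinates $\delta_{ij}/(1-x_k^2)$, indexed by $k$. Formula (5) with $|C|=1$ gives
$$L=q^3I+q^2mS,\qquad S_{ii}=1,\qquad S_{ij}=x_k-h(1-x_k^2)x_ix_j,\tag{8}$$
and positive definiteness of $H$ gives $|S_{ij}|<1$.

The eigenvalues of the symmetric matrix $S$ are below $3$, so those of $L$ are real and below $1$. By interlacing, at most one eigenvalue of $S$ is nonpositive. It therefore suffices to show that
$$\min_{R_0}\lambda_{\min}(S)=-c,\qquad c=m_*^{-1}-1=(2\zeta-1)(1-\zeta).$$

At $R_0=E_3(t-1)$, equation (7) shows that $S$ has eigenvalue $-(2t-9+8/t-2/t^2)$ on $\mathbf 1$. At $t=\zeta$, this equals $-c$ and has zero derivative. The function $f=\det(S+cI)$ is symmetric in $(x_1,x_2,x_3)$, so $f$ and its gradient vanish at $E_3(\zeta-1)$. It remains to prove $f\ge0$ everywhere.

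*Two equal correlations.* Let $x_1=x_2=x$ and $x_3=y$. Put
$$\sigma=1-\frac{2x^2}{1+y}>0,\qquad u=\frac{\sigma(1+y)}{1-y}>0,\qquad v=\frac{2u}{(u+\sigma)(1+u)^2}.$$
Substitution in (8) gives
$$1+S_{12}=v(1+u^2+2u\sigma),\qquad2S_{13}^2=v(1-\sigma)(1+\sigma)^2 .$$
Consequently,
$$f=(1+c-S_{12})\{(1+c)(1+c+S_{12})-2S_{13}^2\}=(1+c-S_{12})(1+c)\,v\sigma g,$$
where
$$g=\frac c2\Big(\frac1\sigma+\frac1u\Big)(1+u)^2+\frac{u^2}\sigma+2u+\frac{c/\sigma+\sigma+\sigma^2-1}{1+c}.$$
Apart from a constant, $g$ is a sum of monomials with positive coefficients. It is therefore convex in $(\log u,\log\sigma)$. Both $g$ and its gradient vanish at the point corresponding to $E_3(\zeta-1)$, so $g\ge0$.

*The general case.* We use the standard reduction for symmetric inequalities in three variables. By continuity, assume $\omega=x_1x_2x_3\ne0$. Let $e_1,e_2$ be the first two elementary symmetric functions of $t_k=x_k^2$. Fix $\omega$ and $h$. The identity
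$$1-e_1+2\omega=h(1-e_1+e_2-\omega^2)$$
makes $e_2$ affine in $e_1$. Since $S_{ij}=\{(1+h\omega)t_k-h\omega\}/x_k$, the function
$$f=(1+c)^3-(1+c)\sum_{i<j}S_{ij}^2+2S_{12}S_{13}S_{23}$$
is affine in $(e_1,e_2)$, and hence in $e_1$.

On the closure of the set of correlation matrices with these values of $(\omega,h)$, the minimum of $f$ is thus attained at an extreme value of $e_1$. If the $t_k$ were distinct and below $1$ there, the cubic $t^3-e_1t^2+e_2t-\omega^2$ would keep three roots in $(0,1)$ as $e_1$ moved in either direction. The determinant $h\prod_k(1-t_k)$ would stay positive, contradicting extremality. So either all $t_k<1$ and two coincide, or some $t_k=1$.

Changing the sign of a variable preserves the spectrum of $S$, so the first case was treated above. In the second, we may take $x_3=1$. Then $\det R_0=-(x_1-x_2)^2$ forces $x_1=x_2$. Hence $S_{12}=1$ and $S_{13}=S_{23}\in[-1,1]$, and $S$ is positive semidefinite. This proves (b).

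**(c)** First let $p=4$, and write $\delta=(d,x)$, where $d$ is the leading $3\times3$ block and $x=(\delta_{i4})_{i\le3}$. Let $R_0$ have leading block $E_3(\rho)$, and let the regression coefficient of $Z_4$ on the other variables be
$$\beta=(\theta/\eta)\mathbf 1+\tfrac23\eta b,\qquad b=(2,-1,-1)^T .$$
We let $\rho\downarrow-\frac12$ first and $\eta\downarrow0$ second.

In the first limit, the leading block tends to $E=\frac32\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The vector $(\rho_{i4})_{i\le3}$ tends to $\eta b$, and $\beta^TE_3(\rho)\beta\to4\eta^2$. Thus $R_0$ is positive definite along this limit when $\eta<\frac12$.

Every $L_O$ has a finite limit. We have $L_{[4]}=I$ and
$$L_{[3]}(d,x)=\big(d,\ d\beta-\tfrac12\eta(\beta^Td\beta)b\big).$$
For every other pattern, $(R_0)_{OO}$ stays nonsingular, so the limit of $L_O$ is smooth in $\eta$ and independent of $\theta$. At $\eta=0$ it is block diagonal in $(d,x)$.

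Now substitute $\eta d$ for the coordinate $d$, which preserves the determinant, and let $\eta\downarrow0$. The operator $L$ tends to
$$(d,x)\mapsto\Big(Ad+\mathcal Fx,\ \ q^3m\{\theta d\mathbf 1-\tfrac12\theta^2(\mathbf 1^Td\mathbf 1)b\}+Nx\Big).\tag{9}$$
We compute the three operators, identifying $d$ with $\vec d=(d_{23},d_{13},d_{12})$.

- By (8), $A=q^3I+q^2mE$. It acts on $\mathbf 1^\perp$ as $a=q^3+\frac32q^2m$, and $\mathbf 1^TA=q^3\mathbf 1^T$.
- We have $N=q\sum_{O\subseteq[3]}q^{|O|}m^{3-|O|}B_O(E)$, with $B_{[3]}=I$. It acts on $\mathbf 1^\perp$ as $\nu=q(q^3+3q^2m+\frac32qm^2)$, and $\mathbf 1^TN=q^4\mathbf 1^T$.
- The operator $\mathcal F$ is the derivative at $\eta=0$ of the block sending $x$ to $d$. A pattern $\{i,j,4\}$ contributes nothing, because the remaining variable equals $-Z_i-Z_j$. Only the patterns $\{k,4\}$ contribute.

The coefficients of $Z_i$ on $(Z_k,Z_4)$ are $E_{ik}+O(\eta^2)$ and $\eta(b_i-E_{ik}b_k)+O(\eta^3)$. With $u_k$ the $k$th column of $E$, this gives
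$$\mathcal Fx=q^2m^2P(Q),\qquad Q=\sum_kx_k(u_kb^T+bu_k^T-2b_ku_ku_k^T).$$
Since $Q\mathbf 1=0$, we have $Q_{12}=\frac12(Q_{33}-Q_{11}-Q_{22})$, and likewise for the other pairs. The vector representing $P(Q)$ is therefore $\frac34\Pi(Q_{11},Q_{22},Q_{33})^T$, which lies in $\mathbf 1^\perp$.

For $x\perp\mathbf 1$, we have $Q_{ii}=\frac32b_ix_i-\frac12b^Tx$. Hence $\mathcal Fx=\frac98q^2m^2\,\Pi(b\circ x)$, where $\circ$ is the entrywise product. The map $x\mapsto\Pi(b\circ x)$ has eigenvalue $1$ on $b$ and $-1$ on $(0,1,-1)^T$.

The subspace $\{\vec d\perp\mathbf 1,\ x\perp\mathbf 1\}$ is invariant under (9), and $d\mathbf 1=-\vec d$ on it. There the operator splits into two blocks with determinants $a\nu\pm\frac98q^5m^3\theta$. On the quotient it is triangular with diagonal $q^3,q^4$. Therefore
$$\det L\to q^7\Big\{a^2\nu^2-\big(\tfrac98q^5m^3\theta\big)^2\Big\},$$
which is negative for large $\theta$.

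For $p>4$, append independent variables. Then $L$ is block diagonal, and one block is the operator just studied. Each pair of new variables contributes $q^2$. Each new variable also contributes the block $q\,\mathbb E[B_{O\cap[4]}]$, whose eigenvalues are positive because it averages orthogonal projections that include the identity. Thus $\det L<0$, and this is an open condition on $R_0$. ∎

### 6.5 Proof of Theorem 3.4

**Sufficiency.** Group the patterns into levels of increasing size. For level $l$, let $C_l$ be the intersection of its patterns, $U_l$ their union and $v_l$ their total weight. Let $h_l$ be the total weight of the higher levels. Condition 1 gives $U_{l-1}\subseteq C_l$, with $U_0=\emptyset$.

Order the pairs of variables level by level, in three classes per level:

- (i) pairs contained in $C_l$ but not in $U_{l-1}$;
- (ii) pairs contained in a pattern of level $l$ but not in $C_l$;
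- (iii) the remaining pairs in $U_l$.

By the first sentence of Section 6.3, $L$ is block triangular in this order. Its diagonal blocks are $(h_l+v_l)I$, $h_lI+\Lambda_l$ and $h_lI$, where $\Lambda_l$ is the contribution of level $l$. If class (iii) is nonempty, then $h_l>0$, because every pair is covered.

Since $h_l+v_l\le1$, it suffices to show that every eigenvalue $\lambda$ of $\Lambda_l$ satisfies $|v_l-\lambda|<v_l$.

Suppose first that the level consists of patterns $C\cup\{j\}$ with weights $w_j$. Put $D_j=(I-a_ja_j^T)/\Gamma_{jj}$, so that $D_j=H_{jj}^{-1}$. By (5), $\Lambda_l$ is similar to the positive definite matrix with blocks
$$\sqrt{w_iw_j}\,D_i^{1/2}H_{ij}D_j^{1/2}.$$
These blocks have norm at most $\sqrt{w_iw_j}$. The eigenvalues therefore lie in $(0,v_l]$.

Suppose next that the level is $\{1,2\},\{3,4\}$. Let $A_\pm$ and $A'_\pm$ be the standardized sum and difference within the first and second pair, and put $c_{st}=\mathbb E[A_s'A_t]$. Use the coordinates $y=\delta_{12}/(1-\rho_{12}^2)$ and $y'=\delta_{34}/(1-\rho_{34}^2)$.

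The perturbation $y$ changes $\operatorname{Var}A_\pm$ by $\pm(1\mp\rho_{12})y$ and leaves $A_+$ and $A_-$ uncorrelated. After applying $P$, the coordinate $y'$ is half the induced change in $\operatorname{Var}A_+'-\operatorname{Var}A_-'$. Thus $L_{\{1,2\}}$ sends $y$ to $y'=by$, where
$$b=\tfrac12\{(1-\rho_{12})(c_{++}^2-c_{-+}^2)-(1+\rho_{12})(c_{+-}^2-c_{--}^2)\},\qquad|b|<1 .$$
The reverse coefficient $b'$ also satisfies $|b'|<1$. So $\Lambda_l$ has trace $v_l$ and determinant $w_{12}w_{34}(1-bb')\in(0,v_l^2/2)$. Real eigenvalues lie in $(0,v_l)$, and nonreal ones satisfy $|v_l-\lambda|^2=\det\Lambda_l<v_l^2$.

**Necessity.** We use two small designs for which $L$ has a negative eigenvalue. The first is the triangle design, by (7).

The second gives equal weight to $\{1,2,3\}$ and $\{1,4\}$. For independent standard normal variables $\xi_i$, take
$$Z_1=\xi_1,\quad Z_2=\xi_2,\quad Z_3=\frac{\xi_1+\xi_2\cos\phi+\xi_3\sin\phi}{\sqrt2},\quad Z_4=\frac{\xi_2-\xi_3+\sqrt2\,\xi_4}2 .$$
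Here $\rho_{14}=0$. If $\delta_{14}=1$, then $(L_{\{1,4\}}\delta)_{1k}=\rho_{k4}(1-\rho_{1k}^2)$ for $k=2,3$. The regression coefficients of $Z_4$ on the other variables satisfy $\beta_2\rho_{24}=(1+\cot\phi)/4$ and $\beta_3\rho_{34}=(1-\cot\phi)/4$. Hence
$$\mu=(L_{[3]}L_{\{1,4\}}\delta)_{14}=\sum_{k=2,3}\beta_k\rho_{k4}(1-\rho_{1k}^2)=\frac{3+\cot\phi}8 .$$
The operator $L$ depends only on the four covered pairs, and its block on these pairs has determinant $(1-\mu)/16$. This is negative when $\cot\phi>5$.

These examples transfer to larger families. Take a subfamily of $\mathcal H$, a set $V\subseteq[p]$ and a surjection $\varphi:V\to[p']$ that is injective on $O\cap V$ for every $O$ in the subfamily. Suppose that the images $\varphi(O\cap V)$ form one of the two designs, with variables $Z'$ and operator $L'$.

Set $Z_i=Z'_{\varphi(i)}$ for $i\in V$, and make the other variables independent. The matrix $R_0$ may be singular, but its blocks on the chosen patterns are not, so (1) is defined and continuous there. Let $Q$ be the $p\times p'$ incidence matrix of $\varphi$. Then $B_OQ=QB'_{\varphi(O\cap V)}$, which gives
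$$L(Q\delta Q^T)=Q(L'\delta)Q^T .$$
Thus $L$ has a negative eigenvalue. Instability persists when we first move $R_0$ to a nearby positive definite matrix and then give small weights to the other members of $\mathcal H$. It is also an open condition on $R_0$.

It remains to find such a subfamily whenever $\mathcal H$ is not nearly monotone. There are three cases.

*Case 1: some incomparable $O,O'$ satisfy $|O|\ge3$ and $|O\setminus O'|\ge2$.* If they intersect, keep one common element, two elements of $O\setminus O'$ and one of $O'\setminus O$. If they are disjoint, keep three elements of $O$ and two of $O'$, and identify one from each. Both choices give the second design.

Any violation of condition 1 falls under Case 1. We may therefore assume that condition 2 fails at some size $k$, and that distinct patterns of equal size at least $3$ differ by exchanging one element.

*Case 2: $k\ge3$.* Take two patterns $C\cup\{a\}$ and $C\cup\{b\}$ of size $k$, and a third that does not contain $C$. The third must be $(C\setminus\{c\})\cup\{a,b\}$ for some $c\in C$. Restricting to $\{a,b,c\}$ gives the triangle.

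*Case 3: $k=2$.* The pairs form a graph with at least three edges that is not a star, so some three edges have no common vertex. These edges form a triangle or a union of disjoint paths. In the latter case, lay the paths end to end around a triangle to define $\varphi$. ∎

### 6.6 Proof of Theorem 4.1

We first give a criterion for avoidance. It compares exponential transition costs, in the manner of Freidlin and Wentzell (1984).

**Lemma 6.1.** *Let $W$ be a compact set of correlation matrices with $R_0\notin W$ and $T(W)\subset\operatorname{int}W$. Suppose that there are points arbitrarily close to $R_0$ whose orbits under $T$ enter $W$. Then the blocked sampler avoids $R_0$.*

*Proof.* By Lemma 3.1, a step from $W$ leaves $W$ with probability at most $e^{-c_0n}$. Let $U$ be a ball of radius $\eta$ about $R_0$ that is disjoint from $W$. Choose $R^\dagger\in U$ and $k$ with $T^k(R^\dagger)\in\operatorname{int}W$. From a small ball $U'$ about $R^\dagger$, the chain is in $W$ after $k$ steps with probability at least $1/2$.

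From any point of $U$, Step A gives $\|\bar\Sigma-R_0\|\le C\eta$ with probability at least $1/2$. By (2), Step B then lands in $U'$ whenever $Y$ lies in a sufficiently small ball, of fixed radius, about $\bar\Sigma^{1/2}(R^\dagger)^{-1}\bar\Sigma^{1/2}$. This center is within $C\eta$ of $I$.

By Cramér's theorem, $Y$ satisfies the large deviation lower bound with rate function $\frac12(\operatorname{tr}Y-p-\log\det Y)$, which is $O(\|Y-I\|^2)$ near $I$. The event therefore has probability at least $e^{-C'\eta^2n}$ for large $n$. A finite cover makes the bound uniform in $\bar\Sigma$, and $C'$ does not depend on $\eta$.

Each visit to $U$ is thus followed within $k+1$ steps by an entrance into $W$, with probability at least $\frac14e^{-C'\eta^2n}$. The expected number of entrances in $N$ steps is at most $1+Ne^{-c_0n}$. The long-run mass of $U$ is therefore at most $4(k+1)e^{(C'\eta^2-c_0)n}$. Choose $\eta$ with $C'\eta^2<c_0$. ∎

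In both parts of the theorem, symmetry gives $T(E_p(\rho))=E_p(\tau(\rho))$. Since $R_0-E_p(\rho)=(\rho_0-\rho)(\mathbf 1\mathbf 1^T-I)$,
$$\tau(\rho)=\rho+\frac{(\rho_0-\rho)\lambda(\rho)}{M(E_p(\rho))_{11}},\tag{10}$$
with $\lambda$ as in (6). Every zero of $\lambda$ is thus a fixed point, whatever the value of $\rho_0$.

**(a)** Put $\rho_*=1-\sqrt2$. By (7) and (10), $\tau(\rho)-\rho_*=\{1-g(\rho)\}(\rho-\rho_*)$, where
$$g(\rho)=\frac{(\rho-\rho_0)(1+2\rho)(1+\sqrt2-\rho)}{3(1+\rho)^2-2\rho^2(\rho-\rho_0)} .$$
For $\rho\in(\rho_0,0]$, the numerator lies in $(0,\frac32(1+\rho)^2)$ and the denominator exceeds $2(1+\rho)^2$. Hence $0<g<\frac34$. Every orbit starting in $(\rho_0,0]$ converges to $\rho_*$, and $|\tau'(\rho_*)|<1$.

For the transverse directions, write $x_k=R_{ij}$ and $\beta_{jk}=(x_i-x_jx_k)/(1-x_j^2)$. Then
$$M_{12}=x_3+\tfrac13\{(\rho_0-x_3)+\beta_{13}(\rho_0-x_1)+\beta_{23}(\rho_0-x_2)\},\qquad M_{11}=1+\tfrac23\beta_{12}\beta_{13}(\rho_0-x_1).$$
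Differentiate at $x=\rho_*\mathbf 1$ in a direction $u\perp\mathbf 1$, and put $e=\rho_0-\rho_*\in(-0.09,0)$. At this point $\beta_{jk}=-1/\sqrt2$, $d\beta_{jk}=-u_k/\sqrt2$ and $M_{11}=1+e/3$. It follows that
$$dM_{12}=\tfrac13\big(2-\tfrac1{\sqrt2}-\sqrt2e\big)u_3,\qquad dM_{11}=-\tfrac13(1+e)u_1,\qquad dT_{12}=\frac{3-(1+\sqrt2)e}{6+2e}\,u_3 .$$
The last factor lies in $(0,1)$. So $T$ is a contraction on a small closed ball $W$ about $E_3(\rho_*)$, and Lemma 6.1 gives avoidance.

The orbit of $I$ enters the interior of $W$ after finitely many steps. Lemma 3.1 and the proof of Theorem 3.2(a) now give the limit of the sampler. With probability tending to one, the EM map is also a contraction of $W$ and its orbit from $I$ enters $W$. Its fixed point in $W$ tends to $E_3(\rho_*)$ by Lemma 3.1.

**(b)** We have $\lambda(0)=q^2>0$. For $p=3$ and $m>m_*$, Section 6.4 gives $\lambda(\zeta-1)<0$. For large $p$, choose $\rho$ with $s=1/(2p^2)$, so that $\rho^2\ge2s$. Then (6) gives
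$$\lambda(\rho)\le q^p-\frac{2s^2}{p^2}\,\mathbb P(2\le K<p)<0 .$$
In either case, let $\rho_*=\sup\{\rho<0:\lambda(\rho)<0\}$, which is negative. Since $\lambda$ is a nonzero rational function, it is negative just to the left of $\rho_*$ and positive just to the right.

*Transverse eigenvalues.* We claim that at $R_0=E_p(\rho_*)$, the other eigenvalues of $L$ lie in $(0,2)$. For $p=3$, they equal $q^2\{q+m(1-S_{12})\}$ by (8), and the claim follows.

For $p>6$, the orthogonal complement of $\mathbf 1\mathbf 1^T-I$ in $\mathbb S_0$ is the sum of
$$V_1=\{\delta:\delta_{ij}=u_i+u_j\text{ for }i\ne j,\ u\perp\mathbf 1\},\qquad V_2=\{\delta:\delta\mathbf 1=0\}.$$
These are inequivalent irreducible representations of the symmetric group, so $L$ acts on them by scalars $\lambda_1$ and $\lambda_2$. The representation $V_2$ occurs only once among all symmetric matrices. The operator $\mathcal K$ of Section 5 therefore preserves $V_2$ and equals $L$ there, which gives $\lambda_2\in(0,1]$.

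For $\delta\in V_1$ with $|u|=1$, we have $\delta\mathbf 1=(p-2)u$. Let $|O|=k\ge2$, $U=\sum_{i\in O}u_i$ and $\kappa=s/\{1+(k-1)\rho_*\}\in(0,1]$, with $s$ and $\beta$ evaluated at $\rho_*$. From (1),
$$u^T(L_O\delta)\mathbf 1=\kappa\Big\{(k-2)\sum_{i\in O}u_i^2+U^2\Big\}-2\kappa\beta(k-1)U^2+(s+1-\rho_*)\beta^2(k-1)U^2 .$$
All three terms are nonnegative, and their sum is $p-2$ when $k=p$. For $k<p$, we have $|\beta|\le1/(p-k)$ and $s+1-\rho_*\le2$. Given $K=k$, the means of $\sum_{i\in O}u_i^2$ and $U^2$ are $k/p$ and $k(p-k)/\{p(p-1)\}$. The three terms thus have means at most $p-2$, $2$ and $2$. Hence $0<\lambda_1\le(p+2)/(p-2)<2$, which proves the claim.

*The trapping set.* Take $\rho_0<\rho_*$ close to $\rho_*$, and decompose $R=E_p(\rho)+R^\perp$ orthogonally. By continuity and the invariance of the equicorrelation line, there is $\gamma<1$ with $\|T(R)^\perp\|\le\gamma\|R^\perp\|$ in a fixed neighborhood of $E_p(\rho_*)$. In that neighborhood $\tau'$ is close to $1$, so $\tau$ is increasing.

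By (10), $\tau(\rho)>\rho$ on $(\rho_0,\rho_*)$, and $\tau(\rho)<\rho$ just to the right of $\rho_*$. For small $\varepsilon>0$, the set
$$W=\{|\rho-\rho_*|\le(\rho_*-\rho_0)/2,\ \|R^\perp\|\le\varepsilon\}$$
therefore satisfies $T(W)\subset\operatorname{int}W$. Every orbit on the line starting in $(\rho_0,\rho_*)$ increases to $\rho_*$. Lemma 6.1 completes the proof. ∎
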